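# PPAD-HARDNESS OF JORDAN $P_*(\kappa)$-, LYAPUNOV AND STEIN LINEAR COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the polynomial complexity theory of non-monotone linear complementarity problems extends from the orthant to symmetric cones. We prove that approximately solving the semidefinite linear complementarity problem is PPAD-complete for Lyapunov transformations of positive stable matrices and for Stein transformations of Schur stable matrices. We also consider the Jordan $P_*(\kappa)$-property, in which the products $x_i(Mx)_i$ are replaced by the eigenvalues of a Jordan product. On a cone of rank $r$, with a feasible starting point $x=s=e$, an interior-point method reaches any complementarity gap $\varepsilon\ge 4096\kappa^2r^5$ in $O(\sqrt r\log\frac r\varepsilon)$ iterations. Reaching the gap $\kappa^2$ is PPAD-hard for every rational $\kappa\in(0,1]$.

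**Key words:** *interior-point methods, symmetric cones, $P_*(\kappa)$-property, Lyapunov transformation, $Z$-transformation, PPAD*

**Mathematics Subject Classification:** *90C33, 90C51, 68Q17*

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra of rank $r$, with product $\circ$, identity $e$, cone of squares $K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For a linear map $L:V\to V$ and $q\in V$, the linear complementarity problem (LCP) over $K$ asks for a pair with

$$s=Lx+q,\qquad x,s\in K,\qquad \langle x,s\rangle=0 .$$

A pair satisfying the first two conditions is *feasible*. It is an *$\varepsilon$-solution* if also $\langle x,s\rangle\le\varepsilon$.

On the orthant, several non-monotone classes are tractable. Kojima et al. [13] showed that interior-point methods (IPMs) solve $P_*(\kappa)$-LCPs in time polynomial in $\kappa$ and the input length. Kernel-based IPMs for this class were analyzed by Lesaja and Roos [14] and, for a trigonometric kernel, by Li et al. [15]. Ma et al. [17] recently reduced the dependence on $\kappa$ to $\sqrt{1+\kappa}$. LCPs with nonsingular $M$-matrices are solvable in strongly polynomial time [1]. For general $P$-matrices no polynomial algorithm is known, but the problem lies in PPAD $\cap$ PLS [8] and is therefore not expected to be PPAD-hard. Here PPAD is the class of search problems of Papadimitriou [18], whose complete problems include computing Brouwer fixed points and two-player Nash equilibria [2].

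Li et al. [15, Section 5] propose extending their results to complementarity problems over symmetric cones. Polynomial iteration bounds are known there for monotone problems [7] and for Cartesian $P_*(\kappa)$-problems [16]. The Cartesian condition, however, only involves inner products over the simple factors of $V$. On a single semidefinite cone it is just monotonicity.

The standard non-monotone examples are different. Gowda and Song [10] proved that the LCP with the *Lyapunov transformation*

$$L_A(X)=AX+XA^T$$

is solvable for every $q$ if and only if $A$ is positive stable, i.e., its eigenvalues have positive real parts. Gowda and Parthasarathy [9] proved the same for the *Stein transformation* $S_T(X)=X-TXT^T$ and Schur stability, i.e., spectral radius less than one. Gowda and Tao [12] extended these results to positive stable *$Z$-transformations*, the conic counterparts of nonsingular $M$-matrices. Gowda et al. [11] introduced the *Jordan $P$-property*,

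$$x\circ Lx\in -K\ \Longrightarrow\ x=0,$$

which also guarantees solvability. These existence theorems give no efficient algorithm.

We use the following quantitative form of the last property. The map $L$ has the *Jordan $P_*(\kappa)$-property* if

$$\langle x,Lx\rangle\ \ge\ -4\kappa\sum_{i:\ \lambda_i(x\circ Lx)>0}\lambda_i(x\circ Lx),\qquad\forall x\in V. \tag{1.1}$$

On the orthant this is the definition of a $P_*(\kappa)$-matrix. In general it is implied by the Cartesian $P_*(\kappa)$-property, and for $\kappa=0$ it is monotonicity.

Our purpose is to show that none of these larger classes admits a polynomial-time algorithm, kernel-based or otherwise, unless all of PPAD does. There are two main results.

1. Finding an $\varepsilon$-solution is PPAD-complete for $L_A$ with $A$ positive stable and for $S_T$ with $T$ Schur stable. Hardness holds even with polynomially bounded data and inverse polynomial $\varepsilon$.
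2. For Jordan $P_*(\kappa)$-LCPs in which $(e,e)$ is feasible, an IPM reaches every gap $\varepsilon\ge4096\kappa^2r^5$ in $O(\sqrt r\log\frac r\varepsilon)$ iterations. For every rational $\kappa\in(0,1]$, reaching the gap $\kappa^2$ is PPAD-hard, even if $L$ also has the Jordan $P$-property.

To our knowledge, no hardness result was previously known for solving LCPs in these classes. Table 1 compares the two settings.

| Class of $L$ | Orthant | Symmetric cones |
|---|---|---|
| Cartesian $P_*(\kappa)$, $\kappa$ fixed | polynomial [13] | polynomial iteration bound [16] |
| Jordan $P_*(\kappa)$, $\kappa>0$ fixed | polynomial [13] | PPAD-hard (Theorem 4.5) |
| Jordan $P$ | in PPAD $\cap$ PLS [8] | PPAD-hard (Theorem 4.5) |
| positive stable $Z$ | polynomial [1] | PPAD-complete (Theorem 4.9) |
| stable Lyapunov or Stein | not applicable | PPAD-complete (Theorem 4.11) |

Table 1. Complexity of LCPs on the orthant and on symmetric cones

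The paper is arranged as follows. Section 2 collects some properties of Jordan products and $Z$-transformations. Section 3 presents the IPM and its iteration bound. Section 4 proves the hardness and completeness theorems, and Section 5 contains concluding remarks. Three technical proofs are given in the appendices.

We use the following notation. $\mathbf S^p$ is the algebra of real symmetric matrices of order $p$, and $\mathbf 1$ is the all-one vector. We write $x\succeq y$ if $x-y\in K$, and $x\succ y$ if $x-y\in\operatorname{int}K$. The norm $\|\cdot\|$ is induced by the inner product; for matrices it is the Frobenius norm. The spectral norm of a matrix is $\|\cdot\|_2$, and $\|L\|$ is the operator norm. In statements about PPAD, $V$ is a product of algebras $\mathbf S^p$ and all data are rational.

## 2 Jordan products and $Z$-transformations

We recall some facts from [6]. The element $x_+$ is obtained from $x$ by replacing its negative eigenvalues by zero. It is the projection of $x$ onto $K$, so $x\mapsto x_+$ is nonexpansive. Moreover,

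$$\operatorname{tr}x_+=\max\{\langle c,x\rangle:\ 0\preceq c\preceq e\}, \tag{2.1}$$

and the maximum is attained at an idempotent. The sum in (1.1) equals $\operatorname{tr}(x\circ Lx)_+$.

For $a\succ0$, the quadratic representation $P(a)$ is self-adjoint, maps $K$ onto $K$, and satisfies $P(P(a)u)=P(a)P(u)P(a)$.

**Lemma 2.1.** *Let $u,v\in V$, $a\succ0$ and $\chi=\lambda_{\max}(a)/\lambda_{\min}(a)$. Then*

$$\operatorname{tr}(u\circ v)_+\le\|u\|\|v\|,\qquad \operatorname{tr}\big(P(a)u\circ P(a)^{-1}v\big)_+\le 2r\chi\|u\|\|v\|.$$

*Proof.* Multiplication by an idempotent $c$ is self-adjoint with eigenvalues in $\{0,\frac12,1\}$. Hence $\langle c,u\circ v\rangle=\langle c\circ u,v\rangle\le\|u\|\|v\|$, which proves the first inequality.

Let $V=\bigoplus_{i\le j}V_{ij}$ be the orthogonal Peirce decomposition for a Jordan frame of $a$, and let $a_i$ be the eigenvalues of $a$. On $V_{ij}$ the map $P(a)$ is multiplication by $a_ia_j$. Also $V_{ij}\circ V_{kl}=0$ unless $\{i,j\}$ meets $\{k,l\}$, and in that case $a_ia_j/(a_ka_l)\le\chi$.

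By (2.1) and the first inequality, the second trace is at most $\chi\sum\|u_{ij}\|\|v_{kl}\|$, summed over pairs that meet. Each pair meets fewer than $2r$ pairs, so the Cauchy–Schwarz inequality completes the proof. □

**Lemma 2.2.** *Let $x,s\in K$. Then $\|x-(x-s)_+\|^2\le\langle x,s\rangle$.*

*Proof.* Put $u=(x-s)_+$ and $v=(s-x)_+$. Then $x-u=s-v$ and $\langle u,v\rangle=0$. Thus

$$\|x-u\|^2=\langle x,s\rangle-\langle x,v\rangle-\langle u,s\rangle\le\langle x,s\rangle. \qquad\square$$

A map $L$ is a *$Z$-transformation* if $\langle Lx,y\rangle\le0$ whenever $x,y\in K$ and $\langle x,y\rangle=0$. Equivalently, $\exp(-tL)K\subseteq K$ for all $t\ge0$ [12] [20]. Examples are $L_A$ and the positive multiples of $I-\Phi$ with $\Phi(K)\subseteq K$, including $S_T$. The map $L_A$ is positive stable if $A$ is, and $S_T$ is positive stable if $T$ is Schur stable.

**Lemma 2.3.** *Let $L$ be a positive stable $Z$-transformation and $y\in K$. Then*

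$$\langle L^{-1}y,y\rangle\ge\frac{\|y\|^2}{6\|L\|},\qquad L^{-1}e\succeq\frac{e}{6\sqrt r\,\|L\|}.$$

*Proof.* We have $L^{-1}=\int_0^\infty\exp(-tL)\,dt$. If $t\|L\|\le\frac13$, then $\|\exp(-tL)-I\|\le\frac32t\|L\|$.

Consequently $\langle\exp(-tL)y,y\rangle$, which is always nonnegative, is at least $\frac12\|y\|^2$ for $t\le1/(3\|L\|)$. Similarly, $\exp(-tL)e$ always lies in $K$, and $\exp(-tL)e\succeq\frac12e$ for $t\le1/(3\sqrt r\|L\|)$. Integration gives both bounds. □

## 3 An IPM for Jordan $P_*(\kappa)$-LCPs

In this section $L$ satisfies (1.1) and $Le+q=e$. We use the classical small-update Newton method for the logarithmic barrier. The additional difficulty is that (1.1) is not preserved by the scalings $P(a)$.

### 3.1 The central path and the search direction

The central path is described by $Lx+q=\mu x^{-1}$ with $x\succ0$ and $\mu>0$. At a strictly feasible pair, Newton's method gives the system

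$$\Delta s=L\Delta x,\qquad \Delta s+\mu P(x)^{-1}\Delta x=\mu x^{-1}-s. \tag{3.1}$$

Put $d_x=P(x^{-1/2})\Delta x$ and $d_s=\mu^{-1}P(x^{1/2})\Delta s$. The second equation becomes

$$d_x+d_s=e-\mu^{-1}P(x^{1/2})s .$$

The norm of its right-hand side is the proximity measure $\delta(x,s;\mu)$.

**Lemma 3.1.** *Let $\chi^2=\lambda_{\max}(x)/\lambda_{\min}(x)$ and $16\kappa r\chi\le1$. Then (3.1) has a unique solution, and $\|d_x\|^2\le\frac43\delta(x,s;\mu)^2$. If $\|d_x\|<1$, the pair $(\bar x,\bar s)=(x+\Delta x,s+\Delta s)$ is strictly feasible and*

$$\delta(\bar x,\bar s;\mu)\le\|d_x\|^2,\qquad\langle\bar x,\bar s\rangle\le r\mu .$$

*Proof.* Whenever $\Delta s=L\Delta x$, (1.1) and Lemma 2.1 give

$$\langle d_x,d_s\rangle\ge-8\kappa r\chi\|d_x\|\|d_s\|\ge-\tfrac12\|d_x\|\|d_s\|.$$

Therefore $\|d_x+d_s\|^2\ge\frac34\|d_x\|^2$. This proves that (3.1) is nonsingular and gives the bound on $d_x$.

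By (3.1),

$$\bar x=P(x^{1/2})(e+d_x),\qquad \bar s=\mu P(x^{-1/2})(e-d_x). \tag{3.2}$$

Strict feasibility follows, and $\langle\bar x,\bar s\rangle=\mu(r-\|d_x\|^2)$. Finally,

$$\delta(x,s;\mu)^2=r-2\mu^{-1}\langle x,s\rangle+\mu^{-2}\langle P(x)s,s\rangle$$

is invariant under $(x,s)\mapsto(P(a)x,P(a)^{-1}s)$. Hence $\delta(\bar x,\bar s;\mu)=\delta(e+d_x,e-d_x;1)=\|d_x^2\|\le\|d_x\|^2$. □

### 3.2 The algorithm and its iteration bound

The method is stated in Figure 1.

> **Input:** an accuracy $\varepsilon\in(0,r)$.
> **begin**
> &emsp;$x:=e$; $s:=e$; $\mu:=1$; $\theta:=1/(10\sqrt r)$;
> &emsp;**while** $r\mu>\varepsilon$ **do**
> &emsp;&emsp;$\mu:=(1-\theta)\mu$;
> &emsp;&emsp;solve (3.1) and set $(x,s):=(x+\Delta x,s+\Delta s)$;
> **end**

Figure 1: Algorithm

**Theorem 3.2.** *Let $L$ have the Jordan $P_*(\kappa)$-property, $Le+q=e$, and $\varepsilon\in(0,r)$ with $\varepsilon\ge4096\kappa^2r^5$. Then the algorithm returns an $\varepsilon$-solution after at most $\lceil10\sqrt r\log\frac r\varepsilon\rceil$ iterations.*

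*Proof.* We show by induction that, whenever the loop condition is tested, $(x,s)$ is strictly feasible and

$$\delta(x,s;\mu)\le\tfrac14,\qquad\langle x,s\rangle\le r\mu,\qquad\operatorname{tr}(x+s)\le3r .$$

This holds initially. If another iteration is performed, then $64\kappa r^2\le\sqrt\mu\le1$. The proximity bound gives $s\succeq\frac34\mu x^{-1}$, so $\lambda_{\min}(x)\ge\mu/(4r)$. Thus $\chi^2\le12r^2/\mu$ and $16\kappa r\chi\le1$.

For $\bar\mu=(1-\theta)\mu$ we have

$$\delta(x,s;\bar\mu)\le\frac{\frac14+\theta\sqrt r}{1-\theta}\le\frac7{18}.$$

Lemma 3.1 yields $\|d_x\|^2<\frac14$, strict feasibility, and the first two bounds for $(\bar x,\bar s,\bar\mu)$.

By (3.2), $\bar x\preceq2x$ and $\bar s\preceq2s$. Hence $\|\bar x-e\|+\|\bar s-e\|\le8r$. Since $\bar s-e=L(\bar x-e)$, (1.1) and Lemma 2.1 give

$$\operatorname{tr}(\bar x+\bar s)=r+\langle\bar x,\bar s\rangle-\langle\bar x-e,\bar s-e\rangle\le2r+64\kappa r^2\le3r .$$

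This completes the induction. The iteration bound follows from $1-\theta\le\exp(-\theta)$. □

## 4 The complexity of the problems

We first recall the problem from which we reduce. We then treat the Jordan $P_*(\kappa)$-property, general $Z$-transformations, and finally the Lyapunov and Stein transformations.

### 4.1 Threshold games

A *threshold game* is a simple directed graph on $n$ vertices. A vector $y\in[0,1]^n$ is a *$1/k$-equilibrium* if, for every vertex $v$,

$$\sum_{u\to v}y_u>\tfrac12+\tfrac1k\ \Rightarrow\ y_v\le\tfrac1k,\qquad\sum_{u\to v}y_u<\tfrac12-\tfrac1k\ \Rightarrow\ y_v\ge1-\tfrac1k .$$

**Lemma 4.1** (Papadimitriou and Peng [19]; see also [4]). *There is an integer $k\ge4$ such that finding a $1/k$-equilibrium of a threshold game is PPAD-hard.*

We fix this $k$ and put $\eta=1/(6k^2)$. Constants in $O(\cdot)$ may depend on $k$. It suffices to find $y\ge0$ satisfying the two implications, because $\min\{y,\mathbf 1\}$ then satisfies them too.

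**Lemma 4.2.** *Given $W\in\{0,\dots,k\}^{m\times m}$, it is PPAD-hard to find $z\ge0$ with*

$$\|z-(\mathbf 1-Wz)_+\|_\infty\le\eta . \tag{4.1}$$

*Proof.* Use three variables $a_v,b_v,y_v$ for each vertex. Choose $W$ so that the corresponding entries of $\mathbf 1-Wz$ are

$$1-2\sum_{u\to v}y_u,\qquad 1-ka_v,\qquad 1-b_v .$$

If $\sum_{u\to v} y_u>\frac12+\frac1k$, then $a_v\le\eta$, $b_v\ge1-(k+1)\eta$ and $y_v\le(k+2)\eta\le\frac1k$. If the sum is less than $\frac12-\frac1k$, then $a_v\ge\frac1k$, $b_v\le\eta$ and $y_v\ge1-2\eta\ge1-\frac1k$. □

### 4.2 Jordan $P_*(\kappa)$-LCPs

Let $W$ be as in Lemma 4.2, let $M=I+W$, and let $\kappa\in(0,1]$ be rational. Put

$$\nu=2km,\quad g=\frac{\eta^2}{11m},\quad\lambda=\Big(\frac{3m}g\Big)^2,\quad\beta=200m\nu^2\lambda,\quad G=\frac{3\beta}\kappa,\quad\sigma=\lambda G^2 .$$

Note that $\|M\|_2\le\nu$. We work in $V=(\mathbf S^2)^m\times\mathbf R$ and write $x=(X_1,\dots,X_m,t)$. Set

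$$X_i=\begin{pmatrix}z_i&\xi_i\\ \xi_i&a_i\end{pmatrix},\qquad \Omega_i=\begin{pmatrix}\sigma-(W\mathbf 1)_i&-G\\-G&-\beta\end{pmatrix}.$$

Then $0\le\operatorname{tr}\Omega_i\le\sigma$. For $i\le m$ define

$$(Lx)_i=\begin{pmatrix}(Mz)_i-2G\xi_i&Gz_i+\beta\xi_i\\ Gz_i+\beta\xi_i&\beta a_i\end{pmatrix}+t\Omega_i,\qquad q_i=\begin{pmatrix}-1&0\\0&\sigma\end{pmatrix},$$

and let

$$(Lx)_{m+1}=\frac\sigma2t-\sum_i\langle\Omega_i,X_i\rangle,\qquad q_{m+1}=\frac\sigma2+\sum_i\operatorname{tr}\Omega_i .$$

Substitution gives $Le+q=\sigma e$ and

$$\langle x,Lx\rangle=z^TMz+2\beta\|\xi\|^2+\beta\|a\|^2+\frac\sigma2t^2 . \tag{4.2}$$

The terms containing $G$ cancel in (4.2), but they create large eigenvalues of both signs in $x\circ Lx$. The variable $t$ supplies the starting point through a skew-symmetric coupling, as in the artificial problems of [13].

**Lemma 4.3.** *The map $L$ has the Jordan $P$-property and the Jordan $P_*(\kappa)$-property.*

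*Proof.* See Appendix A.

**Lemma 4.4.** *Let $(x,s)$ be a $g$-solution for $(L,q)$. Then $z\ge0$ and (4.1) holds.*

*Proof.* We have $z\ge0$, $a\ge0$ and $t\ge0$. Put $u=Mz-\mathbf 1$. From (4.2) and $q_{m+1}\ge0$,

$$z^Tu+\sigma\sum_ia_i\le\langle x,s\rangle\le g . \tag{4.3}$$

Since $W\ge0$, we have $z^Tu\ge\sum_i(z_i^2-z_i)$. Each term is at least $\max\{z_i-1,-\frac14\}$. Hence

$$\sum_iz_i\le m+g\le2m,\qquad\sum_ia_i\le\frac m\sigma .$$

As $\xi_i^2\le z_ia_i$, it follows that $2G|\xi_i|\le3m/\sqrt\lambda=g$.

Next, $\|\Omega_i-\operatorname{diag}(\sigma,0)\|_2\le2G$ and $\sum_i\operatorname{tr}X_i\le3m$. Therefore

$$s_{m+1}=\frac\sigma2(1+t)+\sum_i\langle\Omega_i,I-X_i\rangle\ge\frac\sigma2-\sigma g-10mG\ge\frac\sigma4 .$$

Because $ts_{m+1}\le g$, we obtain $\sigma t\le4g$.

The $(1,1)$-entry of $s_i$ is nonnegative, so $u_i\ge2G\xi_i-\sigma t\ge-5g$. By (4.3),

$$z^T(u+5g\mathbf 1)\le11mg=\eta^2 .$$

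Both vectors on the left are nonnegative. Thus $-\eta\le-5g\le\min\{z_i,u_i\}\le\eta$ for every $i$. Since $\min\{z,u\}=z-(\mathbf 1-Wz)_+$, this is (4.1). □

**Theorem 4.5.** *Let $\kappa\in(0,1]$ be rational. It is PPAD-hard to find a $\kappa^2$-solution of an LCP in which $Le+q=e$ and $L$ has both the Jordan $P$-property and the Jordan $P_*(\kappa)$-property. This holds when $V$ is a product of copies of $\mathbf S^2$ and $\mathbf R$, and also when $V=\mathbf S^r$. The reduction is polynomial in the size of the game and the encoding length of $\kappa$, and $r$ does not depend on $\kappa$.*

*Proof.* Divide $L$ and $q$ by $\sigma$. Then $Le+q=e$, and every $(g/\sigma)$-solution yields (4.1).

Take the direct sum of $\lceil\kappa^2\sigma/g\rceil=\lceil9\lambda\beta^2/g\rceil$ copies of this problem. This number is polynomial in $m$ and independent of $\kappa$. Direct sums preserve both Jordan properties, and in a $\kappa^2$-solution some copy has gap at most $g/\sigma$. Lemma 4.2 now proves the first case.

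For the second case, regard this product as a block diagonal subalgebra of $\mathbf S^r$. Write $X=X'+X''$, where $X'$ is the block diagonal part, and put $\hat LX=LX'+X''$. Then

$$\langle X,\hat LX\rangle=\langle X',LX'\rangle+\|X''\|^2,\qquad (X\circ\hat LX)'=X'\circ LX'+\big((X'')^2\big)' .$$

Using block diagonal $c$ in (2.1), we get $\operatorname{tr}(X\circ\hat LX)_+\ge\operatorname{tr}(X'\circ LX')_+$. Hence $\hat L$ satisfies (1.1). If $X\circ\hat LX\preceq0$, these relations give first $X'=0$ and then $X''=0$. Finally, $\hat Le+q=e$, and the block diagonal part of a $\kappa^2$-solution for $(\hat L,q)$ is one for $(L,q)$. □

**Remark 4.1.** These instances have exact solutions by [11], and the proof of Lemma 4.4 bounds them. Moving a solution slightly towards $(e,e)$ and rounding $x$ gives a rational $\kappa^2$-solution of polynomial size. So the hardness is not caused by the length of the output.

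**Corollary 4.6.** *Let $\alpha>0$ and let $f$ be a polynomial with positive coefficients. With $\kappa$ part of the input, it is PPAD-hard to find an $f(r)\kappa^{2+\alpha}$-solution of a Jordan $P_*(\kappa)$-LCP with $Le+q=e$.*

*Proof.* In Theorem 4.5 choose an inverse polynomial $\kappa$ with $f(r)\kappa^\alpha\le1$. □

Thus no polynomial-time algorithm improves the exponent of $\kappa$ in Theorem 3.2, unless all of PPAD is solvable in polynomial time.

### 4.3 Positive stable $Z$-transformations

On the orthant, the efficient methods for $M$-matrices rely on the fact that $x\mapsto x_+$ preserves order. This fails already in $\mathbf S^2$, and we use the failure to encode a threshold game.

Put $p=4n$, $\omega=20k$ and $\rho=2\omega n$. Split $\{1,\dots,p\}$ into $2n$ blocks of size two, with blocks $v$ and $v'$ for each vertex $v$. Call the first index of a block its *output* and the second its *input*. Introduce the following *links*:

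- from the output of $u$ to the input of $v'$, for each arc $u\to v$;
- from the output of $v'$ to the input of $v$, for each vertex $v$.

There are $\ell\le2n^2$ links. Let link $j$ go from $o_j$ to $i_j$, and define

$$\Phi(X)=\omega\sum_{j=1}^\ell X_{o_jo_j}E_{i_ji_j},\qquad X\in\mathbf S^p,$$

where $E_{ii}$ is a diagonal matrix unit. The map $\Phi$ preserves positive semidefiniteness, and $\Phi^2=0$. Let $N$ be block diagonal with blocks

$$N_v=\begin{pmatrix}0&2\\2&0\end{pmatrix},\qquad N_{v'}=\begin{pmatrix}-\rho&\rho\\ \rho&-\rho-\omega/2\end{pmatrix},$$

and set

$$\operatorname{res}(X)=\|X-(\Phi(X)+N)_+\| .$$

**Lemma 4.7.** *Let $X\in\mathbf S^p$ and $X\succeq0$. Then $\|X\|\le O(n^2)(1+\operatorname{res}(X))$. If $\operatorname{res}(X)\le\eta$, a $1/k$-equilibrium can be read off from the diagonal of $X$.*

*Proof.* Let $y_v$ and $w_v$ be the diagonal entries of $X$ at the outputs of $v$ and $v'$. Put $t_v=\omega(\sum_{u\to v}y_u-\frac12)$. The matrix $\Phi(X)+N$ is block diagonal, with blocks $H_1(\omega w_v)$ and $H_2(t_v)$, where

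$$H_1(t)=\begin{pmatrix}0&2\\2&t\end{pmatrix},\qquad H_2(t)=\begin{pmatrix}-\rho&\rho\\ \rho&t-\rho\end{pmatrix}.$$

Let $f_i(t)$ be the $(1,1)$-entry of $H_i(t)_+$. Then

$$|y_v-f_1(\omega w_v)|\le\operatorname{res}(X),\qquad|w_v-f_2(t_v)|\le\operatorname{res}(X).$$

The eigenvalues of $H_1(t)$ are $\frac12(t\pm\sqrt{t^2+16})$, which gives

$$f_1(t)=\frac4{\sqrt{t^2+16}} .$$

For $t\le0$ we have $H_2(t)\preceq0$, so $f_2(t)=0$. For $0<t\le\rho$, the determinant of $H_2(t)$ is $-\rho t$, and its eigenvalues lie in $[-2\rho,t]$. Its positive eigenvalue $\lambda_+$ therefore lies in $[t/2,t]$, with eigenvector $(\rho,\rho+\lambda_+)$. Hence

$$f_2(t)=\frac{\lambda_+\rho^2}{\rho^2+(\rho+\lambda_+)^2}\ge\frac t{10},\qquad0<t\le\rho .$$

Since $f_1\le1$, we have $0\le y_v\le1+\operatorname{res}(X)$. It follows successively that $\|H_2(t_v)\|$, $w_v$ and $\|H_1(\omega w_v)\|$ are $O(n)(1+\operatorname{res}(X))$. This proves the first claim.

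Now let $\operatorname{res}(X)\le\eta$. Then $y_v\le2$ and $t_v\le\rho$ for all $v$.

Case 4.7.1: $\sum_{u\to v}y_u>\frac12+\frac1k$. Then $t_v>20$ and $w_v\ge1$. Thus $y_v\le4/\omega+\eta\le\frac1k$.

Case 4.7.2: $\sum_{u\to v}y_u<\frac12-\frac1k$. Then $0\le w_v\le\eta$. As $f_1(t)\ge1-t/4$ for $t\ge0$, we get $y_v\ge1-(5k+1)\eta\ge1-\frac1k$.

Hence $\min\{y,\mathbf 1\}$ is a $1/k$-equilibrium. □

**Lemma 4.8.** *On instances where $L$ is a positive stable $Z$-transformation, finding an $\varepsilon$-solution belongs to PPAD, with $\varepsilon>0$ given in binary.*

*Proof.* See Appendix B.

**Theorem 4.9.** *Finding an $\varepsilon$-solution for a positive stable $Z$-transformation is PPAD-complete. It is PPAD-hard for a constant $\varepsilon$, even on products of $\mathbf S^2$ and for $L=I-\Phi$ with $\Phi(K)\subseteq K$ and $\Phi^2=0$.*

*Proof.* Restrict $\Phi$ to the block diagonal algebra $(\mathbf S^2)^{2n}$, and take $L=I-\Phi$ and $q=-N$. Then $L$ is a $Z$-transformation whose eigenvalues all equal one. Every feasible pair satisfies $x-s=\Phi(x)+N$. By Lemma 2.2, an $\eta^2$-solution has $\operatorname{res}(x)\le\eta$. The result follows from Lemmas 4.1, 4.7 and 4.8. □

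### 4.4 Lyapunov and Stein transformations

We now realize $I-\Phi$, up to a small error, as a Schur complement of a Lyapunov transformation. Each link receives a weakly damped oscillator with its own frequency, so that different links hardly interact. This use of frequencies is modeled on the averaging technique for Markovian master equations [3].

Let $C\in\mathbf R^{2\ell\times p}$ have ones at the positions $(2j-1,o_j)$ and zeros elsewhere. Let $B\in\mathbf R^{p\times2\ell}$ have ones at the positions $(i_j,2j-1)$ and zeros elsewhere. Then $CB=0$ and $\|B\|_2,\|C\|_2\le\sqrt\ell$. For $0<\tau\le1/(4\ell)$ put

$$\Sigma=\bigoplus_{j=1}^\ell\begin{pmatrix}0&-j\\ j&0\end{pmatrix},\qquad\gamma=\frac{4\tau^4}\omega,\qquad D=\gamma I+\tau\Sigma,\qquad A=\begin{pmatrix}\frac12I&\tau B\\ \tau C&D\end{pmatrix}.$$

We have $\|D\|_2\le2\tau\ell\le\frac12$ and $\|A\|_2\le1$.

Order the indices as outputs, oscillator coordinates, inputs. Then $A$ is block lower triangular with diagonal blocks $\frac12I,D,\frac12I$. Its eigenvalues therefore have real parts at least $\gamma$. The variation of constants expansion about the diagonal blocks terminates after the second-order term, so $\|\exp(-tA)\|_2\le(1+t)^2\exp(-\gamma t)$. Consequently,

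$$\|L_A^{-1}\|\le\int_0^\infty(1+t)^4\exp(-2\gamma t)\,dt=O(\gamma^{-5}). \tag{4.4}$$

Below, subscripts refer to the $2\times2$ block partition used to define $A$.

**Lemma 4.10.** *Let $Z\in\mathbf S^{p+2\ell}$ and $U=L_A(Z)$. Then, for a constant $c_0$ depending only on $k$,*

$$\|U_{11}-Z_{11}+\Phi(Z_{11})\|\le c_0\ell^3\Big(\tau\|Z_{11}\|+\frac{\|U_{21}\|+\|U_{22}\|}{\tau^2}\Big).$$

*Proof.* See Appendix C.

**Theorem 4.11.** *Finding an $\varepsilon$-solution of the semidefinite LCP is PPAD-complete for each of the following classes:*

*(i) $L=L_A$ with $A$ positive stable;*

*(ii) $L=S_T$ with $T$ Schur stable.*

*Both problems remain PPAD-hard when the entries of the data and $1/\varepsilon$ are bounded by a polynomial in the order of the matrices.*

*Proof.* Membership follows from Lemma 4.8. For hardness, we choose $\tau$ first and the remaining parameters last.

By Lemma 4.7, we can fix a rational $\tau\le1/(4\ell)$, inverse polynomial in $n$, such that

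$$c_0\ell^3\tau\|X\|\le\frac\eta4\big(1+\operatorname{res}(X)\big)\qquad\text{for all }X\in\mathbf S^p,\ X\succeq0 . \tag{4.5}$$

To treat both classes together, let

$$L(X)=L_A(X)-hAXA^T,\qquad0\le h\le\min\Big\{\gamma,\frac1{2\|L_A^{-1}\|}\Big\}.$$

For $h=0$ this is $L_A$. For $h>0$ it equals $h^{-1}S_T$ with $T=I-hA$. The squared moduli of the eigenvalues of $T$ are at most $1-2h\gamma+h^2<1$, so $T$ is Schur stable. In both cases $L$ is a positive stable $Z$-transformation with $\|L\|\le3$ and $\|L^{-1}\|\le2\|L_A^{-1}\|$.

For $\Lambda\ge1$ define

$$X^0=\begin{pmatrix}0&0\\0&\Lambda I\end{pmatrix},\qquad\hat N=\begin{pmatrix}N&0\\0&0\end{pmatrix},\qquad q=-\hat N-L(X^0).$$

Let $(X,Y)$ be any $\varepsilon$-solution with $\varepsilon\le1$, and put $Z=X-X^0=L^{-1}(Y+\hat N)$.

We first bound $Y$ and $Z$ independently of $\Lambda$. By Lemma 2.3,

$$1\ge\langle X,Y\rangle\ge\Lambda\operatorname{tr}Y_{22}+\frac{\|Y\|^2}{18}-\|L^{-1}\hat N\|\,\|Y\| .$$

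In view of (4.4), there is a number $\Gamma$, polynomial in $n$ and independent of $\Lambda$, $h$ and $\varepsilon$, such that

$$\operatorname{tr}Y\le\Gamma,\qquad\|Z\|\le\Gamma,\qquad\Lambda\operatorname{tr}Y_{22}\le\Gamma .$$

Since $Y\succeq0$, we have $\|Y_{21}\|^2\le\operatorname{tr}Y_{11}\operatorname{tr}Y_{22}$. Thus both $\|Y_{21}\|$ and $\|Y_{22}\|$ are at most $\Gamma/\sqrt\Lambda$.

We next pass to the leading block. Note that $X_{11}=Z_{11}$, $X_{21}=Z_{21}$ and $\langle X_{22},Y_{22}\rangle\ge0$. Hence

$$\langle X_{11},Y_{11}\rangle\le\varepsilon+\frac{2\Gamma^2}{\sqrt\Lambda}.$$

Apply Lemma 4.10 to $U=L_A(Z)=Y+\hat N+hAZA^T$. Together with (4.5), it gives

$$\|X_{11}-Y_{11}-\Phi(X_{11})-N\|\le\frac\eta4\big(1+\operatorname{res}(X_{11})\big)+h\Gamma+\frac{2c_0\ell^3\Gamma}{\tau^2}\Big(\frac1{\sqrt\Lambda}+h\Big).$$

Lemma 2.2 and the nonexpansiveness of the projection now yield

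$$\operatorname{res}(X_{11})\le\frac\eta4\big(1+\operatorname{res}(X_{11})\big)+\left[\Big(\varepsilon+\frac{2\Gamma^2}{\sqrt\Lambda}\Big)^{1/2}+h\Gamma+\frac{2c_0\ell^3\Gamma}{\tau^2}\Big(\frac1{\sqrt\Lambda}+h\Big)\right].$$

Choose $\Lambda$ and $1/\varepsilon$ to be sufficiently large polynomials in $n$. Take $h=0$ for (i), and let $1/h$ be a sufficiently large polynomial for (ii). The bracket is then at most $\eta/4$, so $\operatorname{res}(X_{11})\le\eta$. Lemma 4.7 produces a $1/k$-equilibrium.

For (ii) we output the equivalent instance $(S_T,hq)$ with accuracy $h\varepsilon$. In both cases the data are rational, polynomially bounded and computable in polynomial time. □

## 5 Conclusions and remarks

We have shown that the LCPs defined by stable Lyapunov and Stein transformations are PPAD-complete, although they always have solutions. For Jordan $P_*(\kappa)$-LCPs started at $(e,e)$, we have located the transition from a polynomial iteration bound to PPAD-hardness at the gap $\kappa^2$, up to a factor $O(r^5)$. The hardness results apply to every algorithm, so a different kernel function or update strategy cannot avoid them.

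These results do not concern the orthant or the Cartesian $P_*(\kappa)$-class. Two questions remain. First, our reductions do not guarantee a unique solution for every $q$, and the complexity under that stronger assumption is not settled here. Second, it would be useful to determine the exact dependence of the accuracy threshold on $r$.

## Appendix A. Proof of Lemma 4.3

*Proof.* Let $x\ne0$. If $\langle x,Lx\rangle>0$, then $x\circ Lx\notin-K$ and (1.1) holds at $x$.

Suppose that $\langle x,Lx\rangle\le0$. By (4.2), $z\ne0$, and we may scale $x$ so that $\|z\|=1$. Then $\langle x,Lx\rangle\ge-\nu$ and

$$\|\xi\|,\|a\|\le\vartheta:=\sqrt{\frac\nu\beta}=\frac1{\sqrt{200m\nu\lambda}}\le\frac1{14},\qquad|t|\le\sqrt{\frac{2\nu}\sigma}.$$

For $X,Y\in\mathbf S^2$ one has $2(X\circ Y)_{12}=Y_{12}\operatorname{tr}X+X_{12}\operatorname{tr}Y$. Thus twice the off-diagonal entry of $X_i\circ(Lx)_i$ equals

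$$\pi_i=(z_i+a_i)(Gz_i+\beta\xi_i-Gt)+\xi_i\big((Mz)_i-2G\xi_i+\beta a_i+t\operatorname{tr}\Omega_i\big).$$

By the Cauchy–Schwarz inequality,

$$\sum_i\pi_i\ge G-G(\vartheta+2\vartheta^2)-2G\sqrt m\,|t|-(3\beta+\nu)\vartheta-\sigma|t|\sqrt m\,\vartheta .$$

Each of the four subtracted terms is at most $G/10$:

- the first because $\vartheta\le\frac1{14}$;
- the second because $\sqrt\sigma\ge G\ge600m\nu$;
- the third because $3\beta+\nu\le4\beta\le\frac43G$ and $\vartheta\le\frac1{14}$;
- the fourth because $\sigma|t|\sqrt m\,\vartheta\le G\sqrt{2m\nu\lambda}\,\vartheta=G/10$.

Hence $\sum_i\pi_i\ge\frac35G$.

Let $c\in V$ have every matrix entry and its scalar component equal to $\frac12$. Then $0\preceq c\preceq e$, and (2.1) gives

$$\operatorname{tr}(x\circ Lx)_+\ge\langle c,x\circ Lx\rangle=\frac12\langle x,Lx\rangle+\frac12\sum_i\pi_i\ge\frac{3G}{10}-\frac\nu2\ge\frac G4 .$$

In particular, $x\circ Lx\notin-K$. Moreover, $4\kappa\operatorname{tr}(x\circ Lx)_+\ge3\beta\ge\nu\ge-\langle x,Lx\rangle$, which is (1.1). □

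## Appendix B. Proof of Lemma 4.8

*Proof.* We use the computational form of Brouwer's theorem [5] [18]. Suppose that a self-map of a rational box has a Lipschitz constant of polynomial encoding length, and can be evaluated to any prescribed number of bits in polynomial time. Then finding a rational point that it moves by at most a given $\delta>0$ belongs to PPAD.

Choose an integer $\Gamma\ge\max\{2,r,\|L\|,\|L^{-1}\|,\|q\|\}$ of polynomial encoding length, and let $F(y)=L^{-1}(y-q)$. By Lemma 2.3,

$$\langle F(y),y\rangle\ge\frac{\|y\|^2}{6\Gamma}-\Gamma^2\|y\|>1\qquad\text{if }y\in K,\ \|y\|\ge7\Gamma^3 . \tag{B.1}$$

Put $R=7\Gamma^3+1$ and $\mathcal C=\{y\in K:\|y\|\le R\}$. Let $\varphi(y)$ be the projection of $y-F(y)$ onto $\mathcal C$. It is obtained by taking the positive part and then scaling into the ball, so it can be approximated in polynomial time. The map $\varphi$ is $(1+\Gamma)$-Lipschitz and maps any box containing $\mathcal C$ into itself.

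Let $y$ be rational with $\|y-\bar y\|\le\delta$, where $\bar y=\varphi(y)$. Put $\delta'=2R(1+\Gamma)\delta$, and take $\delta$ so small that $\delta'\le1$. The variational inequality for the projection implies

$$\langle F(\bar y),w-\bar y\rangle\ge-\delta',\qquad\forall w\in\mathcal C .$$

Taking $w=0$ gives $\langle F(\bar y),\bar y\rangle\le\delta'$, so $\|\bar y\|<R-1$ by (B.1). We may therefore take $w=\bar y+c$ for every primitive idempotent $c$. This gives $F(\bar y)\succeq-\delta'e$.

Now put $s=y+12\Gamma^2\delta'e$ and $x=F(s)$. This pair is rational, $s=Lx+q$, and $s\in K$. By Lemma 2.3,

$$x=F(\bar y)+L^{-1}(y-\bar y)+12\Gamma^2\delta'L^{-1}e\succeq(-\delta'-\Gamma\delta+2\delta')e\succeq0 .$$

Finally, $(x,s)$ is within $\delta\,\Gamma^{O(1)}$ of $(F(\bar y),\bar y)$, whose norm is $\Gamma^{O(1)}$. Hence $\langle x,s\rangle\le\delta\,\Gamma^{O(1)}$. A value of $\delta$ of polynomial encoding length makes this at most $\varepsilon$. □

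## Appendix C. Proof of Lemma 4.10

*Proof.* Put $\zeta=\|U_{21}\|+\|U_{22}\|$ and $\Theta=\tau\|Z_{11}\|+\tau^{-2}\zeta$. In this proof, $O(b)$ denotes a matrix of Frobenius norm $O(b)$. The equation $U=L_A(Z)$ reads

$$U_{11}=Z_{11}+\tau\big(BZ_{21}+Z_{21}^TB^T\big), \tag{C.1}$$

$$U_{21}=\big(\tfrac12I+D\big)Z_{21}+\tau\big(CZ_{11}+Z_{22}B^T\big), \tag{C.2}$$

$$U_{22}=L_D(Z_{22})+\tau\big(Z_{21}C^T+CZ_{21}^T\big). \tag{C.3}$$

We first eliminate $Z_{21}$. Let $R=(\frac12I+D)^{-1}$. Since $D+D^T\succeq0$, we have $\|R\|_2\le2$. From $R-2I=-2RD$ we get $\|R-2I\|_2\le8\tau\ell$. By (C.2),

$$Z_{21}=R\big(U_{21}-\tau CZ_{11}-\tau Z_{22}B^T\big). \tag{C.4}$$

Put $H=CZ_{11}C^T$, so that $\|H\|\le\ell\|Z_{11}\|$. Since $CB=0$, (C.4) gives $Z_{21}C^T=RU_{21}C^T-\tau RH$. Substituting into (C.3) and using $4\tau\sqrt\ell\le1$, we obtain

$$L_D(Z_{22})=4\tau^2H+F,\qquad\|F\|\le\zeta+16\tau^3\ell^2\|Z_{11}\| . \tag{C.5}$$

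Next we invert $L_D$. We have $L_D=2\gamma I+\tau\mathcal A$, where $\mathcal A(X)=\Sigma X-X\Sigma$. The operator $\mathcal A$ is skew-adjoint on $\mathbf S^{2\ell}$. Its eigenvalues are differences of eigenvalues of $\Sigma$, and hence integer multiples of $\sqrt{-1}$. If $\Pi$ is the orthogonal projection onto its kernel, then

$$\|2\gamma L_D^{-1}\|\le1,\qquad\|2\gamma L_D^{-1}-\Pi\|\le\frac{2\gamma}\tau\le\tau .$$

As $\gamma=4\tau^4/\omega$, it follows from (C.5) that

$$\tau^2Z_{22}=2\gamma L_D^{-1}\Big(\frac\omega2H+\frac\omega{8\tau^2}F\Big)=\frac\omega2\,\Pi(H)+O(\ell^2\Theta). \tag{C.6}$$

A symmetric matrix that commutes with $\Sigma$ also commutes with $\Sigma^2=-\bigoplus_jj^2I_2$. It is therefore block diagonal. Each block commutes with a quarter turn, so it is a multiple of $I_2$. Thus $\Pi$ deletes the off-diagonal blocks and replaces each diagonal block by half its trace times $I_2$.

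The $j$-th diagonal block of $H$ has trace $(Z_{11})_{o_jo_j}$. Hence

$$\omega B\,\Pi(H)B^T=\tfrac12\Phi(Z_{11}). \tag{C.7}$$

Finally, (C.4) gives

$$\tau BZ_{21}=\tau BRU_{21}-\tau^2BRCZ_{11}-BR\,(\tau^2Z_{22})B^T .$$

The first two terms are $O(\ell\Theta)$. In the third, substituting (C.6) causes an error $O(\ell^3\Theta)$. Replacing $R$ by $2I$ then causes an error $O(\tau\ell^3\|Z_{11}\|)$. By (C.7),

$$\tau BZ_{21}=-\tfrac12\Phi(Z_{11})+O(\ell^3\Theta).$$

Adding the transpose and using (C.1) completes the proof. □
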